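# Deep-layer limit of the basic forward-backward-splitting induced network without equi-continuity: a sharp threshold in the number of samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unrolling the forward-backward-splitting (FBS) algorithm gives a network whose deep-layer limit is a differential inclusion. Lin and Wu proved that the limit learning problem is solvable and that optimal network parameters cluster at its solutions, provided that the admissible parameters are equi-continuous across layers. We determine how far this assumption can be removed when the parameters are only bounded. Let $m$ be the number of measurements and $J$ the number of samples. If $J\le m$, existence holds for every convex regularizer, under a condition on the parameter penalty. Strong subsequential convergence also holds if the observations are linearly independent and the matrices and thresholds are penalized. If $J\ge m+1$, both conclusions fail for the soft-thresholding network on a nonempty open set of training data, whatever the penalty. On this set, every optimal $N$-layer network has total variation of order $N$ across layers, and restricting the variation to $V$ costs an excess loss of exact order $1/V$.

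## 1. Introduction

This paper concerns the training of the basic FBS-network, in which every step of the FBS algorithm has its own learnable matrix, step size and regularization weight. Lin and Wu described its deep-layer limit in [1]. In [2] they proved existence, convergence and stability results for optimal parameters. Their results on minimizers in the limit require an admissible set that is equi-continuous in $L^p$. This condition couples different layers, and norm bounds or weight decay do not impose it. We ask whether optimality alone can replace it.

The same difficulty is known for residual networks. Thorpe and van Gennip [3] obtain compactness by penalizing differences of consecutive weights. Isobe and Okumura [4] prove existence for vector fields that are linear in the parameters. Geshkovski and Zuazua [5] point out that compactness of minimizing sequences is unclear when the parameters enter nonlinearly. Regularity across layers along gradient training is studied in [6, 7], and [7] contains a ReLU example in which it is lost. We consider global minimizers of a model that is cubic in its parameters.

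Our contributions are the following.

- For $J\le m$, we remove equi-continuity from the existence and convergence theorems of [2], under the conditions of Theorem 3.3. The reason is a hidden convexity of the FBS layer.
- For $J\ge m+1$ and every signal dimension $n\ge2$, we construct an open set of data on which the limit problem has no solution and optimal networks have no strongly convergent subsequence. The example uses the $\ell^1$ regularizer and the squared loss (Theorem 4.5).
- On this set, we prove lower bounds of optimal order for the oscillation of optimal networks and for the loss caused by restricting it.

The analysis in [2] is reduced to one sample, which is legitimate under its assumptions. Without equi-continuity, the number of samples decides the outcome. To our knowledge, this threshold has not been observed before.

We use several classical ideas: relaxed controls and Filippov's selection argument [8], monotonicity of Riccati flows [9], and Barbu's smoothing and penalization method [10]. Relaxation and first-order rounding were recently applied to quantized residual networks in [11]. Our Lemma 3.1 is an exactness result for a semidefinite relaxation, as in quadratic matrix programming [12]. The general criteria in [13, Section 4.4] would require $m\ge n+J$ or a bound, in terms of $m$, on the number $nJ$ of equations. Lemma 3.1 puts no restriction on $n$.

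Section 2 states the problems and their relaxation. Sections 3 and 4 treat $J\le m$ and $J\ge m+1$, and Section 5 concludes. Background results are collected in the appendix.

## 2. Learning problems with bounded parameters and their relaxation

### 2.1. The basic FBS-network and its deep-layer limit system

We write $|\cdot|$ for the Euclidean norm and $\mathbf 1$ for a vector of ones. Matrices carry the Frobenius norm $\|\cdot\|$ and its inner product. Fix $T,M_A,M_\alpha,M_\lambda>0$ and put

$$U:=\{(A,\alpha,\lambda)\in\mathbb R^{m\times n}\times\mathbb R\times\mathbb R:\ \|A\|\le M_A,\ 0\le\alpha\le M_\alpha,\ 0\le\lambda\le M_\lambda\}.$$

Let $\mathscr U$ be the set of all measurable maps $[0,T]\to U$. A training set consists of $J$ triples $(x_j^0,b_j,y_j)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^n$. With $h_N=T/N$, the network with parameters $u^{N,:}\in U^N$ and the limit system with parameters $u\in\mathscr U$ are

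$$x_j^{N,k+1}=\operatorname{prox}_{h_N\alpha^{N,k}\lambda^{N,k}\mathcal R}\Big(x_j^{N,k}-h_N\alpha^{N,k}(A^{N,k})^\top(A^{N,k}x_j^{N,k}-b_j)\Big),\qquad x_j^{N,0}=x_j^0,$$

$$0\in\dot x_j+\alpha A^\top(Ax_j-b_j)+\alpha\lambda\,\partial\mathcal R(x_j),\qquad x_j(0)=x_j^0 .$$

For $p\in[1,\infty)$ and $\beta_1,\beta_2,\beta_3\ge0$, let $H(u):=T^{-1}(\beta_1\|A\|^p+\beta_2\alpha^p+\beta_3\lambda^p)$. The learning problems are

$$(\mathfrak Q_N)\qquad\min_{U^N}\ \mathcal J_N:=\frac1J\sum_{j=1}^J\mathcal L(x_j^{N,N};y_j)+h_N\sum_{k=0}^{N-1}H(u^{N,k}),$$

$$(\mathfrak Q)\qquad\inf_{\mathscr U}\ \mathcal J:=\frac1J\sum_{j=1}^J\mathcal L(x_j(T);y_j)+\int_0^TH(u)\,dt .$$

These are the problems of [2], with its function $\psi$ equal to the identity on $\mathbb R_+$ and with bounds as the only constraints. We denote the infimum in $(\mathfrak Q)$ by $\mathcal J^*$. Throughout, we assume:

(C1) $\mathcal R:\mathbb R^n\to\mathbb R$ is convex and $0\in\partial\mathcal R(0)$;

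(C2) $\mathcal L$ is continuous and nonnegative.

Then $(\mathfrak Q_N)$ has a solution by compactness. We write $\mathcal I_N$ for piecewise constant extension and $\mathcal P_N$ for averaging over the cells of the uniform grid.

### 2.2. Relaxed controls

A *relaxed control* is a measurable family $\nu=(\nu_t)_{t\in[0,T]}$ of probability measures on $U$. Relaxed controls form a compact metrizable space in which $\mathscr U$ is dense (Theorem A.1). The *moments* of $\nu$ are

$$G(t):=\int\alpha A^\top A\,d\nu_t,\qquad W(t):=\int\alpha A\,d\nu_t,\qquad\theta(t):=\int\alpha\lambda\,d\nu_t .$$

Its states solve

$$0\in\dot x_j+Gx_j-W^\top b_j+\theta\,\partial\mathcal R(x_j),\qquad x_j(0)=x_j^0.\tag{2.1}$$

We define $\overline{\mathcal J}(\nu)$ like $\mathcal J$, using these states and the running cost $\int H\,d\nu_t$. The following routine lemma is proved in the appendix.

**Lemma 2.1.**

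1. *System (2.1) has a unique Lipschitz solution, and $|x_j(t)|\le|x_j^0|+TM_\alpha M_A|b_j|$. The map from moments in $L^1$ to $x_j\in C([0,T];\mathbb R^n)$ is Lipschitz, uniformly for bounded $(x_j^0,b_j)$.*
2. *If the moments converge weakly-$*$ and $(x_j^0,b_j)$ converges, then $x_j$ converges uniformly to the corresponding state. Thus $\overline{\mathcal J}$ is jointly continuous in $\nu$ and the data.*
3. *We have $\lim_N\min\mathcal J_N=\mathcal J^*=\min\overline{\mathcal J}$. If $u^{N,:}$ solves $(\mathfrak Q_N)$, then $\{\mathcal I_Nu^{N,:}\}$ is a minimizing sequence of $(\mathfrak Q)$.*

We also need to realize prescribed moments.

**Lemma 2.2.** *If $W^\top W\preceq G$, there is a probability measure on $\{A:\|A\|^2=\operatorname{tr}G\}$, depending measurably on $(G,W)$, with $\mathbb EA=W$ and $\mathbb EA^\top A=G$.*

*Proof.* Let $Q=G-W^\top W$. If $Q=0$, take $A=W$. Otherwise, choose a column $z$ of $Q^{1/2}$ with probability $|z|^2/\operatorname{tr}Q$. Put $D=fz^\top/|z|$, where $f\in\mathbb R^m$ is a fixed unit vector. The equation $r^2+2r\langle W,D\rangle=\operatorname{tr}Q$ has roots of opposite signs. Given $z$, choose $r$ among them with mean zero. Then $\mathbb E[r^2\mid z]=\operatorname{tr}Q$, and $A=W+rD$ has the required properties. ∎

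## 3. Existence and convergence properties for at most $m$ samples

We begin with two lemmas, which show that one layer can imitate any mixture of layers on $m$ samples.

**Lemma 3.1** (Hidden convexity). *Let $J\le m$, $X\in\mathbb R^{n\times J}$, $B\in\mathbb R^{m\times J}$, $\bar A\in\mathbb R^{m\times n}$ and $\bar G\succeq\bar A^\top\bar A$. There is $A\in\mathbb R^{m\times n}$ such that*

$$A^\top(AX-B)=\bar GX-\bar A^\top B,\qquad A^\top A\preceq\bar G.\tag{3.1}$$

*If $\operatorname{rank}B=J$ and $\bar G\ne\bar A^\top\bar A$, it can be chosen with $A^\top A\ne\bar G$.*

*Proof.* Suppose first that $\operatorname{rank}B=J$, so that $X=FB$ for some $F\in\mathbb R^{n\times m}$. For symmetric $P$, put $A_P=\bar A-F^\top P$, and consider the Riccati equation

$$\dot P=\bar G-P-A_P^\top A_P,\qquad P(0)=0.$$

Differentiation gives $\ddot P=\dot PE+E^\top\dot P$, where $E=FA_P-\frac12I$. Hence

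$$\dot P=\Psi^\top(\bar G-\bar A^\top\bar A)\Psi\succeq0,\qquad\text{where }\dot\Psi=\Psi E,\ \Psi(0)=I.$$

The equation then gives $0\preceq P\preceq\bar G$. So the solution is global and increases to an equilibrium $P$. The matrix $A=A_P$ satisfies $A^\top A=\bar G-P$ and

$$A^\top(AX-B)=\bar GX-PX-\bar A^\top B+PFB=\bar GX-\bar A^\top B.$$

If $A^\top A=\bar G$, then $P=0$ and $\bar G=\bar A^\top\bar A$.

Since $J\le m$, any $B$ is a limit of matrices of rank $J$. The corresponding solutions of (3.1) are bounded, and a cluster point solves (3.1) for $B$. ∎

For the rest of this section, we use the following condition on the penalty.

(C3) Either $p\ge3$, or $p\ge2$ and $\beta_2=0$.

**Lemma 3.2.** *Assume (C3), let $J,X,B$ be as above, and let $\mathbb E$ denote expectation under a probability measure on $U$. There is $u'=(A',\alpha',\lambda')\in U$ with $H(u')\le\mathbb EH$ and*

$$\alpha'A'^\top(A'X-B)=\mathbb E[\alpha A^\top(AX-B)],\qquad\alpha'\lambda'=\mathbb E[\alpha\lambda].\tag{3.2}$$

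*Suppose further that $\operatorname{rank}B=J$, that $\beta_1,\beta_3>0$, and that no solution $u'\in U$ of (3.2) has $H(u')<\mathbb EH$. Then $A$ and $\lambda$ are almost surely constant, and so is $\alpha$ if $\beta_2>0$.*

*Proof.* Set $\alpha'=M_\alpha$ if $\beta_2=0$, and $\alpha'=(\mathbb E\alpha^p)^{1/p}$ otherwise. If $\alpha'=0$, both assertions follow by taking $u'=0$. Otherwise, put

$$\chi=\alpha/\alpha',\qquad\bar A=\mathbb E[\chi A],\qquad\bar G=\mathbb E[\chi A^\top A],\qquad\lambda'=\mathbb E[\chi\lambda].$$

We have $\mathbb E\chi^3\le1$, so the Cauchy–Schwarz inequality gives $\bar A^\top\bar A\preceq\bar G$. Take $A'$ from Lemma 3.1. Then (3.2) holds. By Hölder's inequality, using $p\ge3$ or $\chi\le1$,

$$\|A'\|^2\le\operatorname{tr}\bar G\le(\mathbb E\|A\|^p)^{2/p},\qquad\lambda'\le(\mathbb E\lambda^p)^{1/p}.\tag{3.3}$$

Thus $u'\in U$ and $H(u')\le\mathbb EH$.

Under the further assumptions, equality holds throughout (3.3), and Lemma 3.1 gives $\bar G=\bar A^\top\bar A$. Therefore $Z=(A,\lambda)$ and $\bar Z=\mathbb E[\chi Z]$ satisfy $|\bar Z|^2\ge\mathbb E|Z|^2$. It follows that

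$$\mathbb E|Z-\chi\bar Z|^2\le-(1-\mathbb E\chi^2)|\bar Z|^2\le0.$$

If $\bar Z\ne0$, then $\mathbb E\chi^2=1\ge\mathbb E\chi^3$, which forces $\chi=1$ and $Z=\bar Z$ almost surely. If $\bar Z=0$, then $Z=0$ and $u'=0$ solves (3.2). Hence $\mathbb EH=0$, and $\alpha=0$ if $\beta_2>0$. ∎

**Theorem 3.3** (Existence and convergence without equi-continuity). *Assume (C1)–(C3) and $J\le m$.*

1. *Problem $(\mathfrak Q)$ has a solution for every training set.*
2. *Let $b_1,\dots,b_J$ be linearly independent and $\beta_1,\beta_3>0$. Then every minimizing sequence has a subsequence converging to a solution. The convergence of $A$ and $\lambda$ is strong in $L^p$. That of $\alpha$ is strong if $\beta_2>0$, and weak otherwise.*

*Part 2 applies to $\{\mathcal I_Nu^{N,:}\}$ for any solutions $u^{N,:}$ of $(\mathfrak Q_N)$. It also applies to solutions of $(\mathfrak Q)$ for training sets converging to the given one.*

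*Proof.* Along a subsequence, a minimizing sequence converges to a minimizer $\nu$ of $\overline{\mathcal J}$. Let $X(t)$ and $B$ have the columns $x_j(t)$ and $b_j$. By Lemma 3.2 and Theorem A.2, there is $u'\in\mathscr U$ such that $u'(t)$ minimizes $H$ subject to (3.2) for $\nu_t$ and $X(t)$. It has the same states as $\nu$, and $H(u'(t))\le\int H\,d\nu_t$. This proves part 1.

Since $\nu$ is optimal, the last inequality is an equality a.e. In the setting of part 2, Lemma 3.2 shows that the marginals of $\nu_t$ in $A$ and $\lambda$ are Dirac measures, and likewise in $\alpha$ if $\beta_2>0$. These components converge weakly and their $L^2$ norms converge. Being uniformly bounded, they converge strongly in $L^p$. The weak limit of the subsequence has the same moments and cost as $\nu$, so it solves $(\mathfrak Q)$. The final assertions follow from Lemma 2.1. ∎

For larger $J$, existence is restored by adding rows to the limit system.

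**Corollary 3.4.** *Assume (C1)–(C3), let $J>m$, and put $k=\min\{n,J-m\}$. In $(\mathfrak Q)$, append $k$ zeros to each $b_j$ and allow $A\in\mathbb R^{(m+k)\times n}$. The resulting problem has a solution, and its minimum is the original value $\mathcal J^*$.*

*Proof.* Appending zero rows shows that the new infimum is at most $\mathcal J^*$. Conversely, apply Lemma 2.2 with $G=A^\top A$ and with $W$ equal to the first $m$ rows of $A$. This turns an enlarged control into a relaxed control of the original problem with the same states and cost.

If $k=J-m$, existence follows from Theorem 3.3. If $k=n$, apply its proof to an original relaxed minimizer, and obtain (3.1) by stacking $\bar A$ on $(\bar G-\bar A^\top\bar A)^{1/2}$. ∎

**Remark 3.5.** Condition (C3) cannot be dropped from Theorem 3.3(2). Take $m=n=J=T=1$, unit bounds, $\mathcal R=0$, $\mathcal L(x;y)=\frac12|x-y|^2$, $p=2$, all $\beta_i=\mathrm e/2$, and $(x^0,b,y)=(\mathrm e-1,1,-1)$. While $x\ge0$, we have $|\dot x|\le\frac12(A^2+\alpha^2)(x+1)$, so $x$ stays nonnegative. With $\tau=\frac12\int_0^1(A^2+\alpha^2)\,dt$, this gives

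$$\mathcal J\ge\tfrac12\mathrm e^{2-2\tau}+\mathrm e\tau\ge\mathrm e.$$

Equality holds whenever $u=(-1,1,0)$ on a set of measure $1/2$ and $u=0$ elsewhere. These solutions are not relatively compact in $L^p$.

## 4. Nonexistence and lower bounds for more than $m$ samples

In this section $n\ge2$, $J\ge m+1$, $\mathcal R=\|\cdot\|_1$ and $\mathcal L(x;y)=\frac12|x-y|^2$. Condition (C3) is not assumed.

Divide each parameter by its bound. Multiply time by $M_\alpha M_A^2$, states and labels by $M_A^2/M_\lambda$, and observations by $M_A/M_\lambda$. This preserves the form of both systems. After rescaling the objective and the $\beta_i$, we may assume that

$$M_A=M_\alpha=M_\lambda=1,\qquad\mathcal J=\frac12\sum_{j=1}^J|x_j(T)-y_j|^2+\int_0^TH(u)\,dt.$$

All moments then satisfy $W^\top W\preceq G$, $\operatorname{tr}G\le1$ and $0\le\theta\le1$.

### 4.1. Construction of the training sets

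The samples $j>m$ will be large. They force $A(t)\approx w(t)v(t)^\top$, where $|w|=1$ and $v$ is a prescribed rotating unit vector. Each sample $j\le m$ is fitted best when its last coordinate stays at zero, and this requires $w_j$ to be small. Only oscillation of $w$ can meet both demands.

Fix the constants

$$K=1+T(2+\sqrt n),\qquad\mu=10\sqrt m\,(K+3),\qquad\varepsilon=\frac1{4(K+\mu T)}.$$

Let $e_n$ be the last basis vector of $\mathbb R^n$, let $\bar e=(1,\dots,1,0)^\top/\sqrt{n-1}$, and put $e(\phi)=\cos\phi\,\bar e+\sin\phi\,e_n$. Define

$$\phi(t)=\tfrac\pi4-t\sin\varepsilon\cos\varepsilon,\qquad v=e(\phi),\qquad\rho=\cot\phi,\qquad d=-\bar e+\rho e_n .$$

Since $\varepsilon(1+T)<\pi/12$, we have $\phi\pm\varepsilon\in[\pi/6,\pi/3]$ and

$$v_n\ge\tfrac12,\qquad1\le\rho\le2,\qquad0<\dot\rho\le4\varepsilon,\qquad d\cdot v=0.$$

For $\kappa>0$, put

$$\xi(t)=\mathrm e^{-t\cos^2\varepsilon}e(\phi(t)-\varepsilon),\qquad\zeta(t)=\kappa\,\mathrm e^{(t-T)\cos^2\varepsilon}e(\phi(t)+\varepsilon),\qquad\eta=\xi(T)-\zeta(T).$$

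All coordinates of $\xi$ and $\zeta$ are positive. Differentiation gives $\dot\xi=-vv^\top\xi$ and $\dot\zeta=vv^\top\zeta$.

**Lemma 4.1.** *For sufficiently small $\kappa$, the following holds. Let $G(t)\succeq0$ be measurable with $\operatorname{tr}G\le1$, and let $\dot z=-Gz$, $z(0)=\xi(0)$. Then $|z(T)-\eta|\ge\kappa$, with equality if and only if $G=vv^\top$ a.e.*

*Proof.* Put $\hat z=z/|z|$ and write $G\hat z=a\hat z+\gamma z^\perp$, where $\gamma\ge0$ and $z^\perp$ is a unit vector orthogonal to $z$. Then $a=-\frac d{dt}\log|z|$ and $\gamma=|\frac d{dt}\hat z|$. The compression of $G$ to $\operatorname{span}\{\hat z,z^\perp\}$ is positive semidefinite with trace at most one. Thus $\gamma^2\le a(1-a)$, and

$$a\cos2\varepsilon+\gamma\sin2\varepsilon\le\cos^2\varepsilon.\tag{4.1}$$

Equality requires that $(a,\gamma)=(\cos^2\varepsilon,\sin\varepsilon\cos\varepsilon)$ and that $G$ be a rank-one orthogonal projector.

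Let $\Phi(z)=\cos2\varepsilon\,\log|z|-\sin2\varepsilon\,\angle(z,\xi(0))$. Integrating (4.1) yields

$$\Phi(z(T))\ge-T\cos^2\varepsilon=\Phi(\xi(T)).$$

The function $\Phi$ is smooth near $\xi(T)$, and its gradient at that point is a positive multiple of $e(\phi(T)+\varepsilon)$. Every $z$ with $|z-\eta|\le\kappa$ satisfies

$$e(\phi(T)+\varepsilon)\cdot(z-\xi(T))\le-|z-\xi(T)|^2/(2\kappa).$$

For small $\kappa$, Taylor's formula therefore gives $\Phi<\Phi(\xi(T))$ on this ball, except at $\xi(T)$.

Consequently, $|z(T)-\eta|\le\kappa$ forces $z(T)=\xi(T)$. In that case (4.1) is an equality a.e. and $\hat z$ follows the shortest arc, so $z=\xi$. The projector $G$ maps $\xi$ to a nonzero multiple of $v$, so $G=vv^\top$. The converse is immediate. ∎

Fix such a $\kappa$. For the first $m$ samples, define

$$x^*(t)=\Big(-K+\int_0^t(\rho+\sqrt{n-1})\Big)\bar e,\qquad g^*=e_n-\sqrt{n-1}\,\bar e,$$

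$$w^*=\mu^{-1}\big(v_n^{-1}+v\cdot x^*\big),\qquad y^*=x^*(T)-d(T).$$

Note that $-K\le x^*\cdot\bar e\le-1$, that $g^*\in\partial\mathcal R(x^*)$, and that $\sqrt m\,|w^*|\le1/10$.

**Lemma 4.2.** *Let $w:[0,T]\to[-1,1]$ be measurable, and let*

$$\dot x=(\mu w-v\cdot x)v-g,\qquad g\in\partial\mathcal R(x),\qquad x(0)=-K\bar e.$$

*Then $|x(T)-y^*|\ge|d(T)|$. Equality holds if and only if $w=w^*$ a.e., and then $x=x^*$ and $g=g^*$.*

*Proof.* Substitution shows that $(x^*,g^*,w^*)$ solves the system. Since $d\cdot v=0$,

$$d(T)\cdot(x(T)-x^*(T))=\int_0^T\Big[\dot\rho\,x_n+\rho(1-g_n)+\big(\bar e\cdot g+\sqrt{n-1}\big)\Big]dt.$$

By Lemma 2.1, $\dot\rho|x_n|\le4\varepsilon(K+\mu T)=1$. Where $x_n<0$, we have $\rho(1-g_n)\ge2$. Thus the integrand is nonnegative, and it vanishes only if $x_n=0$ and $g=g^*$. Expanding $|x(T)-x^*(T)+d(T)|^2$ proves the inequality.

In case of equality, the last coordinate of the system gives $\mu w-v\cdot x=1/v_n$. Hence $\dot x=\dot x^*$ and $w=w^*$. ∎

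Let $f_1,\dots,f_m$ be the standard basis of $\mathbb R^m$. For $L\ge1$, let $\mathscr O_L$ be the open set of training sets in which each vector is at distance less than $L^{-2}$ from the corresponding vector in

$$(x_j^0,b_j,y_j)=\begin{cases}(-K\bar e,\ \mu f_j,\ y^*),&j\le m,\\(L\xi(0),\ 0,\ L\eta),&j>m.\end{cases}$$

### 4.2. A growth inequality for the relaxed problem

Put $\Omega=[T/4,3T/4]$ and $\Omega_0=[T/8,7T/8]$. For a relaxed control, let $s=(x_{1,n},\dots,x_{m,n})^\top$ collect the last coordinates of the first $m$ states.

**Proposition 4.3.** *For all sufficiently large $L$ and all training sets in $\mathscr O_L$, every relaxed control satisfies*

$$\overline{\mathcal J}(\nu)\ge\mathcal J^*+L^{-2}\int_\Omega\|s\|_1\,dt.\tag{4.2}$$

*Moreover, every minimizer of $\overline{\mathcal J}$ is concentrated on $\{\|A\|=\alpha=\lambda=1\}$ and satisfies*

$$\max_{j\le m}\max_t|x_j(t)|<K+1,\qquad\int_0^T(1-v^\top Gv)\,dt<10^{-4}T.\tag{4.3}$$

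*Proof.* Consider the continuous functional $\widetilde{\mathcal J}=\overline{\mathcal J}-L^{-2}\int_\Omega\|s\|_1\,dt$. We show that, for large $L$, its minimizers have the stated concentration property, satisfy (4.3), and have $s=0$ on $\Omega$. This suffices. Indeed, it gives $\min\widetilde{\mathcal J}=\mathcal J^*$, which is (4.2), and every minimizer of $\overline{\mathcal J}$ then minimizes $\widetilde{\mathcal J}$.

Take any sequence $L\to\infty$, with training sets in $\mathscr O_L$ and minimizers $\nu$ of $\widetilde{\mathcal J}$. It is enough to prove the claims eventually along a subsequence, so we may assume that $\nu$ converges. We suppress the index $L$. Constants below do not depend on $L$.

**Step 1: The large samples.** For $j>m$, the function $x_j/L$ is within $O(1/L)$ of the solution $z$ in Lemma 4.1, uniformly over all relaxed controls. Thus

$$L^{-2}\widetilde{\mathcal J}=\tfrac{J-m}2|z(T)-\eta|^2+O(1/L).$$

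The moment $vv^\top$ is admissible, and $z$ depends continuously on $G$ in the weak-$*$ topology. Lemma 4.1 therefore gives $G\overset*\rightharpoonup vv^\top$. For $j>m$, define $q_j$ by $\dot q_j=Gq_j$ and $q_j(T)=x_j(T)-y_j$. Then

$$x_j/L\to\xi,\qquad q_j/L\to\zeta\qquad\text{uniformly}.\tag{4.4}$$

In particular, these states stay in the open positive orthant, where $\partial\mathcal R=\{\mathbf 1\}$.

**Step 2: All bounds are attained.** Put $D=\int_0^T[(1-\operatorname{tr}G)+(1-\theta)]\,dt$. Lemma 2.2 provides $\nu'$, concentrated on $\{\|A\|=\alpha=\lambda=1\}$, with moments

$$\big(G+(1-\operatorname{tr}G)vv^\top,\ W,\ 1\big).$$

Replace $\nu$ by $(1-\vartheta)\nu+\vartheta\nu'$. The running cost increases by at most $C\vartheta D$, because $1-\alpha\|A\|^2\ge\max\{1-\alpha,1-\|A\|\}$ and $1-\alpha\lambda\ge1-\lambda$. By Lemma 2.1, the same bound holds for the terms involving the samples $j\le m$.

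For small $\vartheta$, the other states solve linear equations. The derivative of their loss at $\vartheta=0$ is

$$-\sum_{j>m}\int_0^T\Big[(1-\operatorname{tr}G)(v\cdot x_j)(v\cdot q_j)+(1-\theta)\,\mathbf 1\cdot q_j\Big]dt\le-cLD$$

by (4.4). Optimality gives $D=0$ for large $L$, which is the concentration property.

The running cost is constant on such controls. Hence, by Lemma 2.2, $(G,W)$ minimizes

$$\mathcal F=\frac12\sum_j|x_j(T)-y_j|^2-L^{-2}\int_\Omega\|s\|_1\,dt$$

with $\theta=1$, among measurable maps into the compact convex set

$$\mathcal K=\{(G,W):W^\top W\preceq G,\ \operatorname{tr}G=1\}.$$

**Step 3: The first $m$ samples.** The weak limit of $(G,W)$ lies in $\mathcal K$ a.e., so it equals $(vv^\top,w^\infty v^\top)$ with $|w^\infty|\le1$. Compare $(G,W)$ with $(G,w^*\mathbf 1v^\top G)$. This pair lies in $\mathcal K$ because $Gvv^\top G\preceq G^2\preceq G$, and it converges weakly-$*$ to $(vv^\top,w^*\mathbf 1v^\top)$.

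For $j>m$, the replacement changes $x_j$ by at most $2TL^{-2}$, and thus changes its loss by $O(1/L)$. So the limiting loss of the first $m$ samples is at most $\frac m2|d(T)|^2$. Lemma 4.2 now gives, for $j\le m$,

$$W\overset*\rightharpoonup w^*\mathbf 1v^\top,\qquad x_j\to x^*\text{ uniformly},\qquad g_j:=W^\top b_j-Gx_j-\dot x_j\overset*\rightharpoonup g^*.\tag{4.5}$$

Together with Step 1, this proves (4.3).

**Step 4: Optimality conditions.** We claim that for $j\le m$ there are functions $q_j$ of bounded variation, bounded uniformly in $L$, with $q_j(T)=x_j(T)-y_j$ and the following properties.

(a) For $i<n$, $q_{j,i}$ is Lipschitz and $\dot q_{j,i}=(Gq_j)_i$. On $\{s_j\ne0\}$, $q_{j,n}$ is locally Lipschitz and $|\dot q_{j,n}-(Gq_j)_n|\le L^{-2}$.

(b) For some constants $C_0,\Lambda>0$, the functions $q_{j,n}^\pm+C_0t$ are nondecreasing, and $q_{j,n}^+\exp(g_{j,n}/\Lambda)+C_0t$ agrees a.e. with a nondecreasing function. Here $\pm$ denotes positive and negative parts.

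(c) For a.e. $t$, the pair $(G,W)$ maximizes $\langle G,S\rangle-\langle W,\Gamma\rangle$ over $\mathcal K$, where

$$S=\frac12\sum_{j=1}^J(x_jq_j^\top+q_jx_j^\top),\qquad\Gamma=\sum_{j=1}^Jb_jq_j^\top.$$

To prove this, fix a large $L$. Let $\varphi_\delta$ be smooth, even and convex, and equal to $|\cdot|$ outside $(-\delta,\delta)$. Define $\mathcal F_\delta$ by replacing absolute values with $\varphi_\delta$ in $\mathcal R$ and in $\|s\|_1$. We have

$$(\varphi_\delta'(a)-g)(a-a')\ge-2\delta\qquad\text{for }g\in\partial|\cdot|(a').$$

So smoothing changes each state by at most $2\sqrt{n\delta T}$, and $\mathcal F_\delta\to\mathcal F$ uniformly.

The state equation is affine in the control, so $\mathcal F_\delta$ is weakly continuous. Hence $\mathcal F_\delta+\|\cdot-(G,W)\|_{L^2}^2$ has a $\mathcal K$-valued minimizer $(G^\delta,W^\delta)$. Its squared distance from $(G,W)$ is at most $2\sup|\mathcal F_\delta-\mathcal F|\to0$. Its states therefore satisfy $x_j^\delta\to x_j$ uniformly and $\varphi_\delta'(x_j^\delta)\overset*\rightharpoonup g_j$.

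By (4.4) and (4.5), for small $\delta$ only the coordinates $x^\delta_{j,n}$ with $j\le m$ can enter $(-\delta,\delta)$. The adjoint equations, with $q_j^\delta(T)=x_j^\delta(T)-y_j$, are thus $\dot q_j^\delta=G^\delta q_j^\delta$ for $j>m$ and

$$\dot q_j^\delta=G^\delta q_j^\delta+\Big[\varphi_\delta''(x_{j,n}^\delta)\,q_{j,n}^\delta+L^{-2}1_\Omega\,\varphi_\delta'(x_{j,n}^\delta)\Big]e_n\qquad(j\le m).$$

Since $G^\delta\succeq0$ and $\varphi''_\delta\ge0$, we have $|q_j^\delta|\le|q_j^\delta(T)|+T$. Choose $\Lambda\ge1$, independent of $L$ and $\delta$, that bounds $|q_j^\delta|$ and $|\dot x_j^\delta|$ for $j\le m$. Then $a=q^\delta_{j,n}$ and $\gamma=\varphi'_\delta(x^\delta_{j,n})$ satisfy

$$|\dot a-\varphi_\delta''a|\le\Lambda+1,\qquad|\dot\gamma|\le\Lambda\varphi''_\delta.$$

Hence the derivatives of $a^+$, $a^-$ and $a^+\exp(\gamma/\Lambda)$ are at least $-C_0$, where $C_0=3(\Lambda+1)$.

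By Helly's theorem, these functions and all $q_j^\delta$ converge pointwise along a sequence $\delta\to0$. Where the limit $q_{j,n}$ is positive, $\gamma$ converges pointwise too, and its limit equals the weak limit $g_{j,n}$ a.e. This proves (b). The adjoint equations give (a).

Finally, convex variations show that every measurable $\mathcal K$-valued $(G',W')$ satisfies

$$\int_0^T\big[\langle G^\delta-G',S^\delta\rangle-\langle W^\delta-W',\Gamma^\delta\rangle\big]dt\ge-C\|(G^\delta,W^\delta)-(G,W)\|_{L^2},$$

where $S^\delta,\Gamma^\delta$ are formed from $x_j^\delta,q_j^\delta$. Dominated convergence and localization in $t$ give (c).

**Step 5: The limit of the adjoint states.** We return to $L\to\infty$. By (4.4), $L^{-2}S$ converges uniformly to

$$(J-m)|\xi||\zeta|\big(\cos^2\varepsilon\ vv^\top-\sin^2\varepsilon\ v^\perp(v^\perp)^\top\big),\qquad v^\perp=e(\phi+\tfrac\pi2).$$

So the largest eigenvalue $\lambda_1$ of $S$ exceeds the others by at least $cL^2$. Its unit eigenvector $\hat v$ with $\hat v_n>0$ converges uniformly to $v$. Put

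$$w=W\hat v,\qquad W_\perp=W-w\hat v^\top,\qquad\sigma=\Gamma\hat v.$$

Since $\Gamma$ is bounded, comparison with $(\hat v\hat v^\top,0)$ in (c) gives $1-\hat v^\top G\hat v=O(L^{-2})$. Consequently,

$$G\to vv^\top\quad\text{and}\quad W_\perp\to0\qquad\text{in }L^\infty(0,T).\tag{4.6}$$

For $|w'|^2\le1-\|W_\perp\|^2$, let $W'=w'\hat v^\top+W_\perp$ and $G'=W'^\top W'+(1-\|W'\|^2)\hat v\hat v^\top$. Then $(G',W')\in\mathcal K$. As $W_\perp S\hat v=0$ and $G-W^\top W\succeq0$,

$$\langle G',S\rangle=\lambda_1(1-\|W_\perp\|^2)+\langle W_\perp^\top W_\perp,S\rangle\ge\langle G,S\rangle.$$

Thus (c) gives $w\cdot\sigma\le w'\cdot\sigma$ for all such $w'$, that is,

$$w\cdot\sigma=-(1-\|W_\perp\|^2)^{1/2}|\sigma|.\tag{4.7}$$

By (a), (b) and Helly's theorem, we may assume that $q_j\to q_j^\infty$ pointwise for $j\le m$. Then $\sigma\to\sigma^\infty=\mu(q_j^\infty\cdot v)_{j\le m}$ pointwise and boundedly. Integrating (4.7) and using (4.5), we obtain

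$$\int_0^T|\sigma^\infty|\,dt=-\int_0^Tw^*\mathbf 1\cdot\sigma^\infty\,dt\le\frac1{10}\int_0^T|\sigma^\infty|\,dt.$$

Hence $q_j^\infty\cdot v=0$ a.e., and $Gq_j\to0$ in $L^1$. Since $q_j(T)\to d(T)$, property (a) shows that the first $n-1$ coordinates of $q_j$ converge uniformly to those of $-\bar e$. Therefore $q_{j,n}^\infty=\rho$ a.e. Also $g_{j,n}\to1$ in $L^1$, by (4.5) and $g_{j,n}\le1$.

Monotone functions that converge in $L^1$ to a continuous function converge uniformly on compact interior subintervals. Applying this to (b) gives

$$q_j\to d,\qquad Gq_j\to0,\qquad g_{j,n}\to1\qquad\text{in }L^\infty(\Omega_0),\quad j\le m.\tag{4.8}$$

Since $g_{j,n}=-1$ wherever $s_j<0$, it follows that $s_j\ge0$ on $\Omega_0$ for large $L$.

**Step 6: The vector $s$ vanishes on $\Omega$.** For $(t,a)\in\Omega_0\times[0,3]^m$, let $\Sigma(t,a)$ be the vector $\Gamma\hat v$ obtained after replacing $q_{j,n}(t)$ by $a_j$, $j\le m$, in both $S$ and $\Gamma$. All remaining ingredients are Lipschitz in $t$.

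By (4.6), the convergence (4.4) holds in $W^{1,\infty}$. By (a) and (4.8), so does that of $q_{j,i}$ on $\Omega_0$ for $j\le m$ and $i<n$. The samples $j\le m$ contribute $O(L^{-2})$ to the modified $L^{-2}S$, and the samples $j>m$ contribute $O(L^{-1})$ to $\Gamma$, both in $W^{1,\infty}$. The eigenvector of a simple eigenvalue depends smoothly on the matrix. Therefore

$$\Sigma(t,a)=\mu v_n(t)\big[a-\rho(t)\mathbf 1-\mathcal E(t,a)\big],\qquad\mathcal E\to0\ \text{ in }W^{1,\infty}(\Omega_0\times[0,3]^m).$$

For large $L$, the map $a\mapsto\rho(t)\mathbf 1+\mathcal E(t,a)$ is a contraction of $[0,3]^m$. Its fixed point $\hat a(t)$ is Lipschitz, with derivative $\dot\rho\mathbf 1+o(1)$ in $L^\infty$. Put $r=(q_{j,n})_{j\le m}-\hat a$. Uniformly on $\Omega_0$,

$$|\sigma-\mu v_nr|\le o(1)|r|.\tag{4.9}$$

By (a), (4.8) and $\min\dot\rho>0$, we have $\dot r_j\le-c$ a.e. on $\{s_j>0\}\cap\Omega_0$. The state equation, (4.3) and (4.6) give

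$$|\dot s-\mu v_nw|\le\sqrt m\,(K+3)=\mu/10.$$

Combining this with (4.7) and (4.9), we find

$$r\cdot\dot s\le-\big(\mu v_n-\mu/10-o(1)\big)|r|\le-|r|.$$

Now let $\mathcal V=r\cdot s$. Here $s$ is Lipschitz, $r$ has bounded variation, and the singular part of $dr_j$ is carried by $\{s_j=0\}$. By the product rule, $\mathcal V$ is absolutely continuous. Since $s_j\ge0$, after decreasing $c$ we have

$$\dot{\mathcal V}\le-c(|s|+|r|)\le-2c\sqrt{|\mathcal V|}\qquad\text{a.e. on }\Omega_0.\tag{4.10}$$

If $\mathcal V(t_0)>0$ for some $t_0\in\Omega$, backward integration gives $\sqrt{\mathcal V(T/8)}\ge cT/8$. If $\mathcal V(t_0)<0$, forward integration gives $\sqrt{-\mathcal V(7T/8)}\ge cT/8$. Both are impossible for large $L$, since $r$ is bounded and $s\to0$ uniformly. So $\mathcal V=0$ on $\Omega$, and (4.10) gives $s=0$ there. ∎

### 4.3. Lower bounds for the learning problems

One more estimate transfers (4.2) to networks of finite depth.

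**Lemma 4.4.** *Fix a training set, and let $(G_N,W_N,\theta_N)$ be the moments of $\mathcal I_Nu^{N,:}$. Suppose that a relaxed control with states $x_j$ satisfies $\theta=\theta_N$ and*

$$\max_t\Big\|\int_0^t(G_N-G,\ W_N-W)\Big\|\le\varrho.$$

*Then $|x_j^{N,N}-x_j(T)|\le C(\varrho+1/N)$, with $C$ independent of $N$ and of the controls.*

*Proof.* Drop the index $j$, put $t_k=kh_N$, and write $G_k,W_k,\theta_k$ for the values of $G_N,W_N,\theta_N$ on the $k$-th cell. For $t\in(t_k,t_{k+1}]$, let $\tilde x(t)$ be the soft-thresholding of $x^{N,k}+h_N(W_k^\top b-G_kx^{N,k})$ at level $(t-t_k)\theta_k$. Then $\tilde x(t_{k+1})=x^{N,k+1}$, and

$$\tilde x=x^0+\tilde Y-\int_0^t\theta\tilde g,\qquad x=x^0+Y-\int_0^t\theta g,$$

where $\tilde g\in\partial\mathcal R(\tilde x)$, $g\in\partial\mathcal R(x)$, and

$$\tilde Y(t)=h_N\sum_{t_k<t}(W_k^\top b-G_kx^{N,k}),\qquad Y(t)=\int_0^t(W^\top b-Gx).$$

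Let $M=\sup_{[0,t]}|\tilde Y-Y|$. Whenever the $i$-th coordinate of $\int_0^\cdot\theta(g-\tilde g)$ exceeds $M$ on $[0,t]$, we have $\tilde x_i>x_i$, so its derivative is nonpositive. The symmetric statement holds below $-M$. Thus $|\tilde x(t)-x(t)|\le2\sqrt n\,M$.

Since $x$ is uniformly Lipschitz, integration by parts gives

$$M\le C(\varrho+h_N)+h_N\sum_{t_k<t}|x^{N,k}-x(t_k)|.$$

The discrete Gronwall inequality finishes the proof. ∎

Extend $A$ by zero outside $[0,T]$, as in [2], and define

$$\omega(A;\ell)=\sup_{0<h\le\ell}\|A(\cdot+h)-A\|_{L^1(\mathbb R)}.$$

Let $\operatorname{Var}A$ denote the total variation on $[0,T]$. We state the main result in the original units.

**Theorem 4.5** (Sharpness of the threshold). *Let $m\ge1$, $n\ge2$, $J\ge m+1$, $\mathcal R=\|\cdot\|_1$ and $\mathcal L(x;y)=\frac12|x-y|^2$. Let $T,M_A,M_\alpha,M_\lambda>0$, $p\in[1,\infty)$ and $\beta_1,\beta_2,\beta_3\ge0$ be arbitrary. There is a nonempty open set of training sets, each of which admits constants $c,C>0$ with the following properties.*

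1. *If $u\in\mathscr U$, $0<\ell\le T/4$ and $\omega(A;\ell)\le M_AT/40$, then $\mathcal J(u)\ge\mathcal J^*+c\ell$.*
2. *Problem $(\mathfrak Q)$ has no solution. For any solutions of $(\mathfrak Q_N)$, the sequence $\{\mathcal I_NA^{N,:}\}$ has no subsequence converging in $L^1$.*
3. *For every $V\ge0$,*
$$\frac c{1+V}\le\inf\{\mathcal J(u):u\in\mathscr U,\ \operatorname{Var}A\le V\}-\mathcal J^*\le\frac C{1+V}.$$
4. *For all sufficiently large $N$, every solution of $(\mathfrak Q_N)$ satisfies*
$$cN\le\sum_{k=0}^{N-2}\|A^{N,k+1}-A^{N,k}\|\le2M_AN.$$

*Proof.* We use the normalization above, fix $L$ as in Proposition 4.3, and take a training set in $\mathscr O_L$.

**Step 1: Proof of parts 1 and 2.** The conditions (4.3) define an open set of relaxed controls containing all minimizers. By compactness, $\overline{\mathcal J}-\mathcal J^*$ has a positive lower bound outside this set. So it suffices to consider $u\in\mathscr U$ satisfying (4.3). The state equation then gives

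$$|\dot s-\mu\alpha Ae_n|\le\sqrt m\,(K+3)=\mu/10.$$

Put $\Delta=1-\alpha|Av|^2\in[0,1]$. By (4.3) and the Cauchy–Schwarz inequality, $\int_0^T\sqrt\Delta\,dt\le T/100$. Moreover,

$$1-\alpha\le\Delta,\qquad|Av|\ge1-\Delta,\qquad\|A(I-vv^\top)\|\le\sqrt\Delta.$$

Since $v_n\ge\frac12$, it follows that $|Ae_n|\ge\frac12-\frac32\sqrt\Delta$. For $t\in[T/4,T/2]$,

$$\frac{|s(t+\ell)-s(t)|}{\mu\ell}\ge|A(t)e_n|-\frac1{10}-\frac1\ell\int_0^\ell\big(\|A(t+h)-A(t)\|+\Delta(t+h)\big)\,dh.$$

Integration in $t$ yields

$$\frac2{\mu\ell}\int_\Omega|s|\,dt\ge\frac T8-\frac T{40}-\omega(A;\ell)-\frac52\int_0^T\sqrt\Delta\,dt\ge\frac T{20}.$$

Now (4.2) proves part 1.

On an $L^1$-convergent sequence, $\omega(\,\cdot\,;\ell)$ tends to zero uniformly as $\ell\to0$. By part 1, the matrices of a minimizing sequence therefore cannot converge in $L^1$. Applied to constant sequences and to those in Lemma 2.1(3), this proves part 2.

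**Step 2: Approximation by $N$ layers.** Let $\nu$ minimize $\overline{\mathcal J}$. By Proposition 4.3, $\theta=1$, and each cell average $\bar z_k$ of $(G,W)$ lies in the convex hull of the compact set $Z=\{(A^\top A,A):\|A\|=1\}$. Apply Theorem A.3 to the sets $Z-\bar z_k$, and take $\alpha^{N,k}=\lambda^{N,k}=1$. The resulting network has the running cost of $\nu$ and satisfies the hypothesis of Lemma 4.4 with $\varrho\le C/N$. Thus $\min\mathcal J_N\le\mathcal J^*+C/N$.

Applying Lemma 4.4 again, with $\varrho=0$, we find that every solution of $(\mathfrak Q_N)$ satisfies

$$\mathcal J(\mathcal I_Nu^{N,:})\le\mathcal J^*+C/N.\tag{4.11}$$

**Step 3: Proof of parts 3 and 4.** If $\operatorname{Var}A\le V$, then $\omega(A;\ell)\le\ell(V+2)$. Part 1 with $\ell=T/(40(V+2))$ gives the lower bound in part 3. The upper bound is (4.11) with $N=\lfloor V/2\rfloor+1$, because $\operatorname{Var}\mathcal I_NA^{N,:}\le2(N-1)$.

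Finally, (4.11) and the lower bound in part 3 give $1+\operatorname{Var}\mathcal I_NA^{N,:}\ge cN/C$. This proves part 4 after decreasing $c$. ∎

**Remark 4.6.** By part 1, every equi-continuous admissible set contained in $\mathscr U$ has an optimal value strictly above $\lim_N\min\mathcal J_N$. For these data, the assumption in [2] thus changes the limiting loss. By part 4, a fixed positive fraction of the consecutive matrices in an optimal network differ by at least a fixed positive amount.

## 5. Conclusion

We studied the deep-layer limit of the basic FBS-network with norm bounds as the only constraints. The optimal values always converge. Under the conditions of Theorem 3.3, optimal parameters also converge along subsequences for up to $m$ samples. With one more sample, there is an open set of data on which the limit problem has no solution and optimal networks oscillate at the largest possible order.

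Our example uses nonzero initial states, as the model in [2] permits. We have not determined the threshold when all initial states vanish, nor whether existence for $J\le m$ holds without (C3).

## References

1. X. Lin and C. Wu, Deep-layer limit and stability analysis of the basic forward-backward-splitting induced network (I): feed-forward systems, *IMA J. Numer. Anal.*, 2025.
2. X. Lin and C. Wu, Deep-layer limit and stability analysis of the basic forward-backward-splitting induced network (II): learning problems, arXiv:2605.27133.
3. M. Thorpe and Y. van Gennip, Deep limits of residual neural networks, arXiv:1810.11741.
4. N. Isobe and M. Okumura, Variational formulations of ODE-Net as a mean-field optimal control problem and existence results, arXiv:2303.05924.
5. B. Geshkovski and E. Zuazua, Turnpike in optimal control of PDEs, ResNets, and beyond, arXiv:2202.04097.
6. M. E. Sander, P. Ablin and G. Peyré, Do residual neural networks discretize neural ordinary differential equations?, arXiv:2205.14612.
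7. P. Marion, Y.-H. Wu, M. E. Sander and G. Biau, Implicit regularization of deep residual networks towards neural ODEs, arXiv:2309.01213.
8. J. Warga, *Optimal Control of Differential and Functional Equations*, Academic Press, 1972.
9. W. M. Wonham, On a matrix Riccati equation of stochastic control, *SIAM J. Control* 6 (1968).
10. V. Barbu, *Optimal Control of Variational Inequalities*, Pitman, 1984.
11. M. Soltanalian, When can depth replace precision? A resource theory of quantized neural computation, arXiv:2607.23390.
12. A. Beck, Quadratic matrix programming, *SIAM J. Optim.* 17 (2007).
13. Y. Xia, A survey of hidden convex optimization, arXiv:1902.10921.
14. R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.
15. I. Bárány and V. S. Grinberg, On some combinatorial questions in finite-dimensional spaces, *Linear Algebra Appl.* 41 (1981).

## A. Appendix

### A.1. Background results

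**Theorem A.1** (Relaxed controls [8, Chapter IV]). *Let $U$ be a compact metric space. Give the relaxed controls, identified up to null sets, the topology of weak-$*$ convergence of $t\mapsto\int f\,d\nu_t$ in $L^\infty(0,T)$ for every $f\in C(U)$. This space is compact and metrizable, and the controls $\nu_t=\delta_{u(t)}$ are dense in it.*

**Theorem A.2** (Measurable selection [14, Theorems 14.16 and 14.37]). *Let $U$ be a compact subset of a Euclidean space and $H\in C(U)$. Let $f:[0,T]\times U\to\mathbb R^k$ be measurable in $t$ and continuous in $u$, and suppose that $f(t,\cdot)$ has a zero for a.e. $t$. Then there is a measurable $u$ such that $u(t)$ minimizes $H$ over these zeros for a.e. $t$.*

**Theorem A.3** (Bárány–Grinberg [15]). *Let $Z_1,Z_2,\dots$ be subsets of the unit ball of a $k$-dimensional normed space, each containing $0$ in its convex hull. There are $z_i\in Z_i$ such that every partial sum $z_1+\dots+z_l$ has norm at most $2k$.*

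### A.2. Proof of Lemma 2.1

Drop the index $j$. Since $G\succeq0$, $\partial\mathcal R$ is monotone and $0\in\partial\mathcal R(0)$, any solution of (2.1) satisfies $\frac d{dt}|x|\le|W^\top b|$. This gives the stated bound. Subgradients are bounded on bounded sets, so solutions are uniformly Lipschitz. For two controls with the same data, monotonicity gives

$$\frac d{dt}|x-\tilde x|\le|(G-\tilde G)\tilde x|+|(W-\tilde W)^\top b|+|\theta-\tilde\theta|\sup_{g\in\partial\mathcal R(\tilde x)}|g|.$$

This proves uniqueness and Lipschitz dependence.

A Lipschitz function solves the inclusion in (2.1) if and only if

$$\int_{t_1}^{t_2}\theta\big(\mathcal R(z)-\mathcal R(x)\big)dt\ge\int_{t_1}^{t_2}(W^\top b-Gx-\dot x)\cdot(z-x)\,dt\tag{A.1}$$

for all $z\in\mathbb R^n$ and $t_1<t_2$. This inequality is preserved when the data converge, $x$ converges uniformly, and $\dot x$ and the moments converge weakly-$*$.

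For $h_NM_\alpha M_A^2\le2$, the matrices $I-h_N\alpha A^\top A$ are nonexpansive. The proximal maps are nonexpansive and fix $0$. So the piecewise linear interpolants of the network states are uniformly bounded and uniformly Lipschitz, and they satisfy (A.1) up to $O(h_N)$. By the Arzelà–Ascoli theorem and uniqueness,

$$\mathcal I_Nu^{N,:}\to\nu\quad\Longrightarrow\quad\text{the interpolants converge to a solution of (2.1), and }\ \mathcal J_N(u^{N,:})\to\overline{\mathcal J}(\nu).\tag{A.2}$$

Taking $u^{N,:}=\mathcal P_Nu$ gives existence for $u\in\mathscr U$. Density and (A.1) give existence for every $\nu$, and the same compactness argument proves part 2.

Density and continuity imply $\mathcal J^*=\min\overline{\mathcal J}$. By (A.2) applied to $\mathcal P_Nu$, we have $\limsup_N\min\mathcal J_N\le\mathcal J^*$. Applying (A.2) to convergent subsequences of optimal networks shows that all their relaxed cluster points minimize $\overline{\mathcal J}$ and that $\min\mathcal J_N\to\mathcal J^*$. Continuity of $\overline{\mathcal J}$ completes the proof of part 3. ∎
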